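# Cooperative Output Regulation of Discrete-Time Linear Multi-agent Systems with Unknown Constant Input Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper treats cooperative output regulation of discrete-time linear multi-agent systems over a static connected digraph when the input delays are constant integers known only to lie in given finite sets. One distributed linear time-invariant (LTI) control law must work for all of them. We obtain necessary and sufficient solvability conditions. They are algebraic for known delays, where they contain the theorem of Yan and Huang. They are also algebraic for arbitrary delay sets if the followers and exosystems have no eigenvalue at $-1$ or outside the closed unit disc. In that case, if the errors can be computed from the measurements and the leader's state, the usual rank conditions at each possible delay suffice, however large the delays are. Finally, for one unknown lag per follower and regulator equations with at most one solution, we determine exactly when every bound on the lag can be tolerated. The answer involves a parity condition at $-1$, and the controller order need not grow with the bound.

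## I. Introduction

In cooperative output regulation, a group of followers has to track a leader and reject disturbances while each follower communicates only with its neighbors. The problem extends the classical regulator theory [1], [2]. It was solved for continuous-time linear agents in [3] by means of a distributed observer.

Discrete-time agents with input delays were considered by Yan and Huang [4]. Their Theorem 4.1 gives sufficient conditions: stabilizability by static state feedback, detectability of each follower together with its disturbance, solvability of the regulator equations, connectivity, and the existence of a stabilizing scalar observer gain. The delays must be known exactly, since they enter both the feedforward gain and the local observer.

Later work has covered switching networks [5], adaptive observers [6], uncertain parameters [7], [8], and exact compensation of known communication delays [9]. The robust design [7] allows large delays for agents that are not exponentially unstable, but its gains are still computed from the delays.

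For unknown delays, the closest results concern the stabilization of a single plant. In continuous time, LTI control of a strictly proper scalar plant tolerates only a bounded range of delays once the plant has a nonzero pole in the closed right half plane [10]. The internal model of a sinusoid is such a pole. In discrete time, a scalar plant has a nonzero delay margin exactly when it has no negative real unstable pole [11]. Low gain feedback handles poles on the unit circle if the delay is known [12], and large unknown delays if those poles are all at $1$ [13]. Periodic controllers can stabilize finite families of plants [14], but they lie outside the class of control laws used in [4].

In this paper we keep that class and let the delays be unknown. We improve the main theorem of [4] in two steps.

First, Theorem 4.1 gives necessary and sufficient conditions for arbitrary finite delay sets over a static connected digraph. It shows that an exosystem mode on the unit circle, other than $-1$, adds only an algebraic condition to the problem. Corollary 4.2 then shows that sinusoids can be tracked and rejected under arbitrarily large unknown delays. It assumes rank conditions, computable errors, and spectra in the closed unit disc with $-1$ removed.

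Second, Theorem 4.2 considers one unknown lag per follower, with no spectral assumption but with at most one solution of the regulator equations. Every bound on the lag can be tolerated if and only if one step of uncertainty can be tolerated and no exponentially growing mode needs control action. A controller order independent of the bound then suffices. To our knowledge, this is new even for the stabilization of a single plant.

Several of our tools are borrowed. We use stable factorizations [15] and a spanning tree observer, as in [16]. Our compatibility condition is related to the reduced order internal models of [17]. The interpolation in Section III adapts the peak function technique of [18]. That regulation constraints on the stability boundary affect a design only pointwise was observed for $H_\infty$ performance in [19]. The use of Picard-type theorems in simultaneous stabilization appears in [20].

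Section II states the problem, and Section III develops the interpolation method. The main results are in Section IV. Section V revisits the example of [4], and Section VI concludes.

**Notation.** $\sigma(A)$ and $\rho(A)$ are the spectrum and the spectral radius of $A$. $\operatorname{col}$ stacks its arguments, $\mathbf 1$ is a vector of ones, and $\jmath=\sqrt{-1}$. Let $\Omega=\{|z|\ge1\}\cup\{\infty\}$, and let $\mathcal R$ be the ring of real rational functions with no pole in $\Omega$. We write $\Phi\equiv_k\Psi$ at $\lambda$ if $\Phi-\Psi=O((z-\lambda)^k)$. The degree of a rational matrix is its McMillan degree.

## II. Problem Formulation and Preliminaries

For $i=1,\dots,N$, consider the followers

$$
\begin{aligned}
x_i(t+1)&=A_ix_i(t)+\sum_{l=0}^hB_{il}u_i(t-d_{il})+E_iv_i(t),\\
y_{mi}(t)&=\bar C_ix_i(t)+\sum_{l=0}^h\bar D_{il}u_i(t-d_{il})+\bar F_iv_i(t),\\
e_i(t)&=C_ix_i(t)+\sum_{l=0}^hD_{il}u_i(t-d_{il})+F_iv_i(t),
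\end{aligned}\tag{1}
$$

with measurement $y_{mi}$ and error $e_i$. The signal $v_i=\operatorname{col}(x_0,w_i)$ consists of the leader's state and a local disturbance. It obeys $v_i(t+1)=S_iv_i(t)$, where $S_i=\operatorname{diag}(S_0,Q_i)$.

The delay vector $d_i=(d_{i0},\dots,d_{ih})$ is constant and belongs to a given nonempty finite set $\mathcal D_i$ of nonnegative integer vectors. The setting of [4] is $\mathcal D_i=\{(r_0,\dots,r_h)\}$.

Communication is described by a digraph on $\{0,\dots,N\}$, where $0$ is the leader and $\bar{\mathcal N}_i$ is the set of in-neighbors of $i$. We use control laws

$$
u_i(t)=f_i(\zeta_i(t)),\qquad
\zeta_i(t+1)=g_i\big(\zeta_i(t),y_{mi}(t),\zeta_j(t),y_{mj}(t),\ j\in\bar{\mathcal N}_i\big),\tag{2}
$$

where $y_{m0}=x_0$ and $f_i,g_i$ are linear. Finitely many past values can be stored in $\zeta_i$, so this is the class considered in [4].

**Definition 2.1.** The *cooperative output regulation problem* is to find one law (2) that has both of the following properties for every choice of $d_i\in\mathcal D_i$, $i=1,\dots,N$.

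*Property 2.1.* With all $v_i=0$, the closed loop is exponentially stable.

*Property 2.2.* For all initial conditions and all $i$, $e_i(t)\to0$.

**Assumption 2.1.** The digraph is static, and each follower can be reached from node $0$.

Our conditions refer to one follower at a time, so we drop the index $i$. Let $x\in\mathbb R^n$, $u\in\mathbb R^m$, and write

$$
y(t):=\operatorname{col}(y_m(t),x_0(t))=C_yx(t)+\sum_lD_{yl}u(t-d_l)+F_yv(t)\in\mathbb R^p .
$$

Put $B_d(z)=\sum_lB_lz^{-d_l}$, define $D_d(z)$ and $D_{yd}(z)$ in the same way, and let

$$
\Pi_d(z)=\begin{bmatrix}A-zI&B_d(z)\\ C&D_d(z)\end{bmatrix}.
$$

We will need the condition

$$
(A,\bar C)\text{ is detectable},\qquad \operatorname{rank}[\,zI-A\ \ B_d(z)\,]=n\quad(|z|\ge1,\ d\in\mathcal D).\tag{3}
$$

Let $\Lambda\subset\sigma(S)\cap\Omega$ be closed under conjugation. The *local problem* $\mathsf P(\Lambda)$ asks for one controller

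$$
\zeta(t+1)=A_c\zeta(t)+B_cy(t),\qquad u(t)=C_c\zeta(t)\tag{4}
$$

that, for every $d\in\mathcal D$, stabilizes the follower and gives $e(t)\to0$ whenever $v(0)$ lies in the sum of the generalized eigenspaces of $S$ for $\Lambda$. Thus $\mathsf P(\emptyset)$ is simultaneous stabilization. Since decaying modes of $S$ do not matter in a stable loop, $\mathsf P(\sigma(S)\cap\Omega)$ is regulation for all $v(0)$.

For $\lambda\in\sigma(S)\cap\Omega$, let the columns of $T_\lambda$ be a basis of the generalized eigenspace, with $ST_\lambda=T_\lambda S_\lambda$. The regulator equations at $\lambda$ are

$$
\begin{aligned}
X_dS_\lambda&=AX_d+\sum_lB_lU_dS_\lambda^{-d_l}+ET_\lambda,\\
0&=CX_d+\sum_lD_lU_dS_\lambda^{-d_l}+FT_\lambda .
\end{aligned}\tag{5}
$$

All these matrices are taken real when $\lambda$ is real. Given a family of solutions $(X_d,U_d)_{d\in\mathcal D}$, put $Y_d=C_yX_d+\sum_lD_{yl}U_dS_\lambda^{-d_l}+F_yT_\lambda$, and define

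$$
\mathcal W=\operatorname{span}_{\mathbb C}\{t\mapsto\operatorname{col}(Y_d,U_d)S_\lambda^tc:\ d\in\mathcal D,\ c\text{ arbitrary}\},\qquad
W=\{\omega:\ (t\mapsto\lambda^t\omega)\in\mathcal W\}.
$$

**Definition 2.2.** The family is *compatible* if there are no $d\in\mathcal D$, nonzero $\operatorname{col}(y,u)\in W$ and $x\in\mathbb C^n$ such that

$$
\lambda x=Ax+B_d(\lambda)u,\qquad y=C_yx+D_{yd}(\lambda)u.\tag{6}
$$

**Remark 2.1.** A linear controller that produces each of the steady states also produces their linear combinations. Compatibility says that none of these combinations is a nonzero motion of the follower with $v=0$. For given solutions it is a rank test. If $S_\lambda=\lambda I$, then $W$ is simply the sum of the ranges of the matrices $\operatorname{col}(Y_d,U_d)$.

Finally, define

$$
\mathbb F(\mathcal D)=\begin{cases}
\{|z|\ge1\},&\mathcal D\text{ has one element},\\
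\{|z|=1\},&\mathcal D\text{ has several elements, all congruent modulo }2,\\
\{|z|=1\}\setminus\{-1\},&\text{otherwise.}
\end{cases}
$$

We will show that modes in $\mathbb F(\mathcal D)$ impose only algebraic conditions.

## III. Interpolation on the Unit Circle

We first translate the local problem into an interpolation problem. Suppose that $(A,\bar C)$ is detectable, and fix $L$ such that $A_L=A-LC_y$ is Schur. Define matrices over $\mathcal R$ by

$$
M=I-C_y(zI-A_L)^{-1}L,\qquad J_d=C_y(zI-A_L)^{-1}(B_d-LD_{yd})+D_{yd},
$$

$$
H_d=[\,M\ \ -J_d\,],\qquad \hat H_d=[\,I\ \ -J_d\,].
$$

Then

$$
M^{-1}=I+C_y(zI-A)^{-1}L,\qquad \det M=\frac{\det(zI-A)}{\det(zI-A_L)}.\tag{7}
$$

For $|\lambda|\ge1$, equations (6) force $x=(\lambda I-A_L)^{-1}((B_d-LD_{yd})u+Ly)$. Substituting this value shows that (6) has a solution $x$ if and only if $H_d(\lambda)\operatorname{col}(y,u)=0$. Hence compatibility means that every $H_d(\lambda)$ is injective on $W$. Under (3), the kernel of $H_d(\lambda)$ has dimension $m$, so $H_d(\lambda)$ has rank $p$.

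Call $\Gamma\in\mathcal R^{(p+m)\times p}$ *admissible* for $\{H_d\}$ if $\Gamma(\infty)=\operatorname{col}(I,0)$ and no $\det(H_d\Gamma)$ vanishes in $\Omega$. Admissibility for $\{\hat H_d\}$ is defined in the same way. If no family is named, we mean $\{H_d\}$.

Let $\mathcal E_\lambda$ be the space of sequences $\lambda^t\pi(t)$, $t\in\mathbb Z$, where $\pi$ is a vector polynomial of the appropriate size. Each of them has the form $[f](t)=\operatorname{Res}_{z=\lambda}z^tf(z)$ with $f$ rational, and $[f]=0$ exactly when $f$ has no pole at $\lambda$. A rational matrix $G$ with no pole at $\lambda$ therefore acts on $\mathcal E_\lambda$ by $G[f]=[Gf]$. This action respects products, and $z$ acts as the forward shift.

**Lemma 3.1.** *$\mathsf P(\Lambda)$ is solvable if and only if (3) holds and there is an admissible $\Gamma$ such that, at each $\lambda\in\Lambda$, some family of solutions of (5) satisfies*

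$$
\mathcal W\subset\Gamma\mathcal E_\lambda.\tag{8}
$$

*Such a $\Gamma$ gives a controller whose order is the degree of $\Gamma$.*

*Proof:* The loop closed by (4) is exponentially stable if and only if

$$
\Sigma_d(z)=\begin{bmatrix}zI-A&-B_dC_c\\-B_cC_y&zI-A_c-B_cD_{yd}C_c\end{bmatrix}
$$

is nonsingular for $|z|\ge1$. Its first block column and first block row then give (3). Its second block row shows that $(A_c,B_c)$ is stabilizable. Choose $K$ with $A_K=A_c+B_cK$ Schur, and put

$$
\Gamma=\operatorname{col}(I,0)+\operatorname{col}(K,C_c)(zI-A_K)^{-1}B_c .
$$

Conversely, a minimal realization puts every $\Gamma$ over $\mathcal R$ with $\Gamma(\infty)=\operatorname{col}(I,0)$ in this form, and it defines a controller with $A_c=A_K-B_cK$.

Write $y=K\zeta+\xi$ and $u=C_c\zeta$, and consider the linear map

$$
\begin{bmatrix}x\\ \zeta\\ \xi\end{bmatrix}\mapsto
\begin{bmatrix}(zI-A_L)x-(B_d-LD_{yd})u-Ly\\ (zI-A_K)\zeta-B_c\xi\\ y-C_yx-D_{yd}u\end{bmatrix}.
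$$

Compute its determinant once by eliminating $\xi$ and once by eliminating $(x,\zeta)$. This gives

$$
\det\Sigma_d=\det(zI-A_L)\det(zI-A_K)\det(H_d\Gamma).
$$

Thus stability for all $d$ is equivalent to admissibility.

Assume stability and let $v(t)=T_\lambda S_\lambda^tc$. Since $\Sigma_d(\lambda)$ is nonsingular, the loop has exactly one solution in $\mathcal E_\lambda$, and every other solution approaches it. By linearity and shift invariance, it has $x=X_dS_\lambda^tc$ and $u=U_dS_\lambda^tc$ for some matrices $X_d,U_d$, which are real if $\lambda$ is real. Its error lies in $\mathcal E_\lambda$, so it tends to zero only if it is identically zero. That happens for all $c$ exactly when (5) holds.

Finally, the pairs $\operatorname{col}(y,u)\in\mathcal E_\lambda$ that satisfy (4) with some $\zeta\in\mathcal E_\lambda$ are precisely the sequences $\Gamma\xi$, with $\xi=y-K\zeta$. So regulation implies (8). Conversely, if (8) holds, the given solutions of (5) extend to closed-loop solutions in $\mathcal E_\lambda$ with zero error, and regulation follows. $\square$

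**Lemma 3.2.** *Assume (3), fix a family of solutions of (5) at $\lambda$, and let $k\ge\dim v$.*

*(i) If an admissible $\Gamma$ satisfies (8), then the family is compatible and $W\subset\operatorname{Im}\Gamma(\lambda)$. Moreover, (8) also holds for every $\Gamma'\equiv_k\Gamma$ at $\lambda$.*

*(ii) If the family is compatible, there is a $(p+m)\times p$ matrix $Z$ such that*

$$
W\subset\operatorname{Im}Z,\qquad\det(H_d(\lambda)Z)\ne0\quad(d\in\mathcal D).\tag{9}
$$

*For any such $Z$ there is a polynomial matrix $\Gamma_\lambda$ with $\Gamma_\lambda(\lambda)=Z$ and the following property: (8) holds whenever $\Gamma\equiv_k\Gamma_\lambda G$ at $\lambda$, with $G$ analytic and nonsingular there. For real $\lambda$, both $Z$ and $\Gamma_\lambda$ can be taken real.*

*Proof:* The space $\mathcal W$ is finite dimensional, shift invariant, and annihilated by $(z-\lambda)^k$.

(i) If $\varphi=\Gamma\xi\in\mathcal W$, then $\xi=(H_d\Gamma)^{-1}H_d\varphi$. Hence $(z-\lambda)^k\xi=0$, and so $\Gamma'\xi=\varphi$. For $\varphi(t)=\lambda^t\omega$ we obtain

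$$
\omega=\Gamma(\lambda)\big(H_d(\lambda)\Gamma(\lambda)\big)^{-1}H_d(\lambda)\omega,
$$

which proves the other two claims.

(ii) Let $b=\dim W$, and append $p-b$ undetermined columns to a basis of $W$. Since $H_d(\lambda)$ is onto and is injective on $W$, each determinant in (9) is a nonzero polynomial in the new entries. Their product is therefore nonzero for some real choice of these entries.

Next take a Jordan basis of $z-\lambda$ on $\mathcal W$, real if $\lambda$ is real. Its chains are generated by sequences $[\omega_j(z)/(z-\lambda)^{k_j}]$, $j=1,\dots,b$, where $k_j\le k$ and $\omega_j$ is a polynomial. The chains end in $\lambda^t\omega_j(\lambda)$, so the vectors $\omega_j(\lambda)$ form a basis of $W$.

Let $\Gamma_\lambda$ have the columns $\omega_j(z)$, followed by constant columns that complete this basis to a basis of $\operatorname{Im}Z$. If $\Gamma\equiv_k\Gamma_\lambda G$ and $\mathbf e_j$ is the $j$th unit vector, then $\Gamma[G^{-1}\mathbf e_j/(z-\lambda)^{k_j}]$ is the $j$th generator. Since $\Gamma\mathcal E_\lambda$ is shift invariant, (8) follows. A constant right factor, which can be absorbed in $G$, makes $\Gamma_\lambda(\lambda)=Z$. $\square$

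The next lemma is the main step. It and Lemma 3.4 hold, with the same proofs, for $\{\hat H_d\}$ in place of $\{H_d\}$.

Let $|\lambda|=1$. A *chain* at $\lambda$ is a list $Z_0,\dots,Z_\nu$ of $(p+m)\times p$ matrices, real if $\lambda$ is real, such that

$$
\det\big(H_d(\lambda)(Z_{j-1}+s(Z_j-Z_{j-1}))\big)\ne0\tag{10}
$$

for all $d$, all $j$, and all complex $s$ with $|s-\frac12|\le\frac12$. Consider a continuous path of matrices $Z$, real if $\lambda$ is real, on which no $\det(H_d(\lambda)Z)$ vanishes. By compactness, every sufficiently fine subdivision of this path is a chain.

**Lemma 3.3.** *Let $|\lambda|=1$ and $k\ge1$. Let $\Lambda\subset\Omega\setminus\{\lambda,\infty\}$ be finite and closed under conjugation. Let $\Gamma_0$ be admissible, and let $\Gamma_*$ be rational with no pole at $\lambda$, and real if $\lambda$ is real. Suppose that a chain of length $\nu$ joins $\Gamma_0(\lambda)$ to $\Gamma_*(\lambda)$. Then there is an admissible $\Gamma$ with*

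$$
\Gamma\equiv_k\Gamma_*\text{ at }\lambda,\qquad\Gamma\equiv_k\Gamma_0\text{ at each point of }\Lambda .
$$

*Its degree is bounded in terms of the degree of $\Gamma_0$ and $\nu,k,|\Lambda|,p,m$ only.*

*Proof:* Choose a polynomial $\theta$ in $1/z$, of degree less than $k(|\Lambda|+2)$ and real if $\lambda$ is real, such that $\theta\equiv_k1$ at $\lambda$ and $\theta\equiv_k0$ on $(\Lambda\cup\{\bar\lambda\})\setminus\{\lambda\}$. Put $\langle\Phi\rangle(z)=\Phi(z)+\overline{\Phi(\bar z)}$ if $\lambda$ is not real, and $\langle\Phi\rangle=\Phi$ otherwise. For $0<\varepsilon<1$, let

$$
\psi_\varepsilon(z)=\frac{\varepsilon\lambda}{z-(1-\varepsilon)\lambda}.
$$

Then $\psi_\varepsilon(\lambda)=1$ and $\psi_\varepsilon(\infty)=0$, and $\psi_\varepsilon$ maps $\Omega$ onto the closed disc with diameter $[-\varepsilon/(2-\varepsilon),1]$. As $\varepsilon\to0$, it tends to zero uniformly on $\Omega$ outside any neighborhood of $\lambda$.

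*Step 1: moving the value.* Suppose that $\Gamma$ is admissible and $\Gamma(\lambda)=Z_{j-1}$. Set

$$
\Gamma_\varepsilon=\Gamma+\langle\theta\psi_\varepsilon(Z_j-Z_{j-1})\rangle .
$$

This matrix is over $\mathcal R$ and equals $Z_j$ at $\lambda$. It agrees with $\Gamma$ at $\infty$, and to order $k$ on $\Lambda$. We claim that it is admissible for all small $\varepsilon$.

Otherwise, since $\mathcal D$ is finite and $\Omega$ is compact, there are a fixed $d$ and sequences $\varepsilon_a\to0$ and $z_a\to z_*$ in $\Omega$ with $\det(H_d\Gamma_{\varepsilon_a})(z_a)=0$. If $z_*\notin\{\lambda,\bar\lambda\}$, the limit gives $\det(H_d\Gamma)(z_*)=0$, which is impossible. By conjugation we may thus assume $z_*=\lambda$. Along a subsequence, $\psi_{\varepsilon_a}(z_a)\to s$ with $|s-\frac12|\le\frac12$. The conjugate term, if present, tends to zero because $\theta(\bar\lambda)=0$. Hence $\Gamma_{\varepsilon_a}(z_a)\to Z_{j-1}+s(Z_j-Z_{j-1})$, which contradicts (10).

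After $\nu$ such steps we have an admissible $\Gamma$ with $\Gamma(\lambda)=\Gamma_*(\lambda)$.

*Step 2: fixing the derivatives.* Replace $\Gamma_*$ by the polynomial in $1/z$ of degree less than $k$ that agrees with it to order $k$ at $\lambda$. The matrix

$$
\Gamma+\big\langle\theta\,\big(1-(1-\psi_\varepsilon)^k\big)(\Gamma_*-\Gamma)\big\rangle
$$

meets all the interpolation conditions and keeps the value at $\infty$. The factor $1-(1-\psi_\varepsilon)^k$ is uniformly bounded and tends to zero uniformly away from $\lambda$, while $\Gamma_*-\Gamma$ is continuous and vanishes at $\lambda$. The correction therefore tends to zero uniformly on $\Omega$, and admissibility is kept for small $\varepsilon$.

The degree bound follows from the formulas used in these $\nu+1$ steps. $\square$

**Lemma 3.4.** *Let $\lambda\in\mathbb F(\mathcal D)$, and let $k,\Lambda,\Gamma_0,\Gamma_*$ be as in Lemma 3.3. Instead of a chain, assume only that every $H_d(\lambda)\Gamma_*(\lambda)$ is nonsingular. Then there is an admissible $\Gamma$ with $\Gamma\equiv_k\Gamma_0$ on $\Lambda$ and $\Gamma\equiv_k\Gamma_*G$ at $\lambda$, for some $G$ analytic and nonsingular at $\lambda$.*

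*Proof:* *Case (i): $|\lambda|=1$ and $\lambda$ is not real.* On the complex line through $\Gamma_0(\lambda)$ and $\Gamma_*(\lambda)$, the polynomial $\prod_d\det(H_d(\lambda)Z)$ has finitely many zeros. Join the two points by a path that avoids them, and apply Lemma 3.3.

*Case (ii): $\lambda=\pm1$.* The matrix $H_d$ depends on $d$ only through the powers $z^{-d_l}$. By the definition of $\mathbb F(\mathcal D)$, $H_d(\lambda)$ is thus independent of $d$. Choose a real constant $G$ with $H_d(\lambda)\Gamma_*(\lambda)G=H_d(\lambda)\Gamma_0(\lambda)$. Then $\Gamma_0(\lambda),\ \Gamma_*(\lambda)G$ is a chain, and Lemma 3.3 applies.

*Case (iii): $|\lambda|>1$.* Here there is only one matrix $H=H_d$. Let $G=(H\Gamma_*)^{-1}H\Gamma_0$. Choose a real polynomial matrix $\Theta$ in $1/z$ with $\Theta(\infty)=0$, $\Theta\equiv_k0$ on $\Lambda$, and $\Theta\equiv_k\Gamma_*G-\Gamma_0$ at $\lambda$. Put

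$$
\Gamma=\Gamma_0+\big(I-\Gamma_0(H\Gamma_0)^{-1}H\big)\Theta .
$$

Then $H\Gamma=H\Gamma_0$, so $\Gamma$ is admissible. Since $H\Theta\equiv_k0$ at $\lambda$, the interpolation conditions hold. $\square$

**Remark 3.1.** At a nonreal point of the unit circle, finitely many delays exclude only finitely many points of a complex line, and a path can pass between them. An interval of real delays can exclude a closed curve. This is why the bound of [10] has no counterpart here.

## IV. Main Results

We begin by separating the network from the local design.

**Lemma 4.1.** *Under Assumption 2.1, the cooperative output regulation problem is solvable if and only if $\mathsf P(\sigma(S)\cap\Omega)$ is solvable for every follower. Each distributed controller needs at most $\dim x_0$ more states than the local one.*

*Proof:* Suppose that (2) solves the problem, and fix $i$. For $j\ne i$, fix $d_j$ and set $w_j=0$. All the controllers, together with the other followers and their stored inputs, form a system (4) with input $\operatorname{col}(y_{mi},x_0)$ and output $u_i$. This system solves the local problem.

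Conversely, choose a spanning tree rooted at $0$, and let $\pi(i)$ be the parent of $i$. Use the observer

$$
\eta_i(t+1)=S_0\eta_{\pi(i)}(t),\qquad\eta_0=x_0,
$$

and feed $\operatorname{col}(y_{mi},\eta_i)$ to the $i$th local controller. This law has the form (2). The errors $\eta_i-x_0$ obey an autonomous nilpotent system and vanish for $t\ge N$. The closed loop is the cascade of that system with the stable local loops, so both properties hold. $\square$

**Theorem 4.1.** *Under Assumption 2.1, the cooperative output regulation problem is solvable if and only if every follower satisfies the following conditions.*

*(a) $\mathsf P(\Lambda_c)$ is solvable, where $\Lambda_c=(\sigma(S)\cap\Omega)\setminus\mathbb F(\mathcal D)$.*

*(b) At each $\lambda\in\sigma(S)\cap\mathbb F(\mathcal D)$, equations (5) have a compatible family of solutions.*

*If $(\sigma(A)\cup\sigma(S))\cap\Omega\subset\mathbb F(\mathcal D)$, then (a) is equivalent to (3).*

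*Proof:* Necessity follows from Lemmas 4.1, 3.1 and 3.2(i).

For sufficiency, let $k=\dim v$. By (a) and Lemma 3.1, (3) holds and some admissible $\Gamma$ satisfies (8) on $\Lambda_c$. Take one point $\lambda$ from each conjugate pair in $\sigma(S)\cap\mathbb F(\mathcal D)$, including the real points. At each of them in turn, apply Lemma 3.4 to the matrix $\Gamma_\lambda$ of Lemma 3.2(ii), with $\Lambda=(\sigma(S)\cap\Omega)\setminus\{\lambda,\bar\lambda\}$. This establishes (8) at $\lambda$, and by conjugation at $\bar\lambda$. By Lemma 3.2(i), it preserves (8) wherever it already held. Lemmas 3.1 and 4.1 now give the control law.

For the last statement, note that $\Lambda_c=\emptyset$. By Lemma 3.1, it suffices to construct an admissible $\Gamma$ from (3). For each $\lambda\in\sigma(A)\cap\Omega$, all $H_d(\lambda)$ are onto, so there is a real $Z_\lambda$ that makes every $H_d(\lambda)Z_\lambda$ nonsingular.

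The constant matrix $\operatorname{col}(I,0)$ is admissible for $\{\hat H_d\}$, and $\hat H_d\operatorname{diag}(M,I)=H_d$. Repeated use of Lemma 3.4 therefore gives a matrix $\hat\Gamma$, admissible for $\{\hat H_d\}$, such that at each of these points

$$
\hat\Gamma\equiv_n\operatorname{diag}(M,I)Z_\lambda G_\lambda
$$

with $G_\lambda$ analytic there. Put

$$
\Gamma=\operatorname{diag}(M^{-1},I)\,\hat\Gamma.\tag{11}
$$

By (7), the poles of $M^{-1}$ are eigenvalues of $A$ and have order at most $n$. Thus $\Gamma$ has no pole in $\Omega$. Since $H_d\Gamma=\hat H_d\hat\Gamma$ and $M(\infty)=I$, it is admissible. $\square$

For known delays the spectral hypothesis in the last statement always holds. That case is close to the classical theory [1], [2], and we record it to show that the theorem of [4] is included.

**Corollary 4.1.** *Under Assumption 2.1 and with known delays, the problem is solvable if and only if every follower satisfies (3) and (b). Assumptions 2.1–2.4 of [4] imply these conditions, for any $S_0$ and with no hypothesis on an observer gain.*

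*Proof:* Only the second statement needs proof. Besides connectivity, [4] assumes three things: some $zI-A-B_d(z)K_1$ is nonsingular for $|z|\ge1$; the state $\operatorname{col}(x,w)$ is detectable from $y_m$; and the regulator equations are solvable. The first two give (3). Multiplying the regulator equations of [4] on the right by $T_\lambda S_\lambda^{-r_h}$ gives (5).

Let $\omega\in W$ satisfy (6) with some $x$, and write $\lambda^t\omega=\operatorname{col}(Y_d,U_d)S_\lambda^tc$. The sequences $\tilde x(t)=X_dS_\lambda^tc-\lambda^tx$ and $v(t)=T_\lambda S_\lambda^tc$ form a motion of the follower with $u=0$ and $y=0$. In particular $x_0=0$. By detectability, $\operatorname{col}(\tilde x,w)$ tends to zero, and since it lies in $\mathcal E_\lambda$ it vanishes. Thus $c=0$ and $\omega=0$. $\square$

**Corollary 4.2.** *Let Assumption 2.1 hold, and let the sets $\mathcal D_i$ be arbitrary finite sets. Suppose that, for every follower,*

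1. *all eigenvalues of $A$ and $S$ lie in $\{|z|\le1\}\setminus\{-1\}$;*
2. *(3) holds, and $\Pi_d(\lambda)$ has full row rank for all $d\in\mathcal D$ and $\lambda\in\sigma(S)\cap\Omega$;*
3. *$e=Ry$ identically, for some constant matrix $R$.*

*Then one law of the form (2) solves the problem.*

*Proof:* By Theorem 4.1, it suffices to verify (b). Fix $\lambda$ and let $p_e=\dim e$. By (6), the space $\{\operatorname{col}(y,u)\in\ker H_d(\lambda):Ry=0\}$ is isomorphic to $\ker\Pi_d(\lambda)$, so it has dimension $m-p_e$. A generic real $(m-p_e)\times(p+m)$ matrix $R'$ is injective on all these spaces.

Append $R'\operatorname{col}(y,u)$ to the error. The enlarged matrices $\Pi_d(\lambda)$ are square and nonsingular, so the enlarged equations (5) are solvable. For these solutions, every $\operatorname{col}(y,u)\in W$ satisfies $Ry=0$ and $R'\operatorname{col}(y,u)=0$. Such a vector lies in $\ker H_d(\lambda)$ only if it is zero. $\square$

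We now remove the spectral restrictions in the case where each follower has one unknown lag:

$$
\mathcal D_i=\{d_i^0+\tau\mathbf 1:\ \tau=0,\dots,r\},\qquad r\ge1.\tag{12}
$$

We index by $\tau$, so that $H_\tau=[\,M\ \ -z^{-\tau}J_0\,]$. We write $B(z)$, $D_y(z)$ and $\Pi(z)$ for $B_d$, $D_{yd}$ and $\Pi_d$ at $d=d^0$.

**Assumption 4.1.** For every follower, $\Pi(\lambda)$ has full column rank at each $\lambda\in\sigma(S)\cap\Omega$.

This holds, for instance, for square followers that satisfy the usual transmission zero condition. It implies that (5) has at most one solution. If $(X,U)$ is the solution for $\tau=0$, then $(X,US_\lambda^\tau)$ is the solution for lag $\tau$, with the same $Y$. Since $\operatorname{Im}(S_\lambda^\tau-I)\subset\operatorname{Im}(S_\lambda-I)$, we obtain

$$
\mathcal W=\{t\mapsto\operatorname{col}(YS_\lambda^tc,\ US_\lambda^tc'):\ c'-c\in\operatorname{Im}(S_\lambda-I)\},\tag{13}
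$$

which does not depend on $r$.

For $\lambda\ne1$, the vectors $c$ and $c'$ in (13) are independent. Then $W=W_y\times W_u$, and $W_u=0$ exactly when $U=0$. For $\lambda\notin\sigma(S)$ we take $\mathcal W$ and $W$ to be zero. Consider two further conditions on a follower.

**(G)** $\rho(A)\le1$, and at every $\lambda\in\sigma(S)$ with $|\lambda|>1$, equations (5) have a solution with $U=0$.

**(P)** At $\lambda=-1$, there are an *even* integer $\kappa\ge0$ and real matrices $Z_y\in\mathbb R^{p\times(p-\kappa)}$ and $Z_u\in\mathbb R^{m\times\kappa}$ such that $W_y\subset\operatorname{Im}Z_y$, $W_u\subset\operatorname{Im}Z_u$, and

$$
\det\begin{bmatrix}A+I&0&B(-1)Z_u\\ C_y&-Z_y&D_y(-1)Z_u\end{bmatrix}\ne0.\tag{14}
$$

Under detectability, (14) says that $H_0(-1)\operatorname{diag}(Z_y,Z_u)$ is nonsingular, by (6). If $-1\notin\sigma(A)\cup\sigma(S)$, then (P) holds with $\kappa=0$ and $Z_y=I$.

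**Theorem 4.2.** *Under Assumptions 2.1 and 4.1, the following are equivalent for the delay sets (12).*

*(i) The problem is solvable for every $r$.*

*(ii) The problem is solvable for every $r$, by control laws whose orders are bounded independently of $r$.*

*(iii) The problem is solvable for $r=1$, and every follower satisfies (G).*

*(iv) Every follower satisfies (3), (G) and (P), and for $r=1$ equations (5) have a compatible family of solutions at each eigenvalue of $S$ on the unit circle.*

*Proof:* By Lemma 4.1 we may consider a single follower. Clearly (ii) implies (i).

*(i) $\Rightarrow$ (iii).* For each $r$, Lemma 3.1 provides an admissible $\Gamma=\operatorname{col}(\Gamma_y,\Gamma_u)$ that satisfies (8). Suppose that (G) fails at some $\lambda$ with $|\lambda|>1$. If $\lambda\in\sigma(A)$, then $M(\lambda)$ is singular by (7). Otherwise $W$ contains a nonzero vector $\operatorname{col}(0,u)$, and $\Gamma_y(\lambda)$ is singular by Lemma 3.2(i).

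Define

$$
\chi(\mu,s)=\det\big(M\Gamma_y-sJ_0\Gamma_u\big)\big|_{z=1/\mu}.
$$

This is a polynomial in $s$ of degree at most $p$, with coefficients holomorphic in $|\mu|<1$. In both cases $\chi(1/\lambda,0)=0$. Admissibility gives $\chi(\mu,\mu^\tau)\ne0$ for $|\mu|<1$ and $\tau\le r$. For large $r$ this contradicts Lemma A.1 in the Appendix.

*(iii) $\Rightarrow$ (iv).* Lemmas 3.1 and 3.2(i) give everything except (P). Let $\Gamma$ be given by Lemma 3.1 for $r=1$. On $(-\infty,-1]$, the functions $\det(H_0\Gamma)$ and $\det(H_1\Gamma)$ are real and nonzero, and they tend to $1$ at infinity. Both are therefore positive at $-1$. Hence the polynomial

$$
\gamma(s)=\det\big([\,M(-1)\ \ -sJ_0(-1)\,]\,\Gamma(-1)\big)
$$

satisfies $\gamma(1)+\gamma(-1)\ne0$. So some even power of $s$ has a nonzero coefficient.

By Lemma 3.2(i), $\operatorname{Im}\Gamma(-1)$ contains $W_y\times W_u$. A real change of columns only scales $\gamma$, so we may assume that the first columns of $\Gamma(-1)$ are bases of $W_y\times0$ and $0\times W_u$. Split each remaining column as $\operatorname{col}(y,0)+\operatorname{col}(0,u)$, and expand the determinant. Every term has the form

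$$
\pm s^\kappa\det\big(H_0(-1)\operatorname{diag}(Z_y,Z_u)\big),
$$

where $Z_u$ has $\kappa$ columns and the range conditions in (P) hold. Some term with even $\kappa$ is nonzero, which proves (P).

*(iv) $\Rightarrow$ (ii).* Let $\Lambda_1$ be the set of eigenvalues of $A$ or $S$ on the unit circle, and let $\Lambda_2$ be the set of eigenvalues of $S$ of modulus greater than one. For each $\lambda\in\Lambda_1$ we construct a matrix $Z$ satisfying (9), and a chain for $\{\hat H_\tau\}$ from $\operatorname{col}(I,0)$ to $\operatorname{diag}(M(\lambda),I)Z$. Both will be valid for *all* $\tau\ge0$. In this construction all matrices are evaluated at $\lambda$.

For $\lambda=1$, $H_\tau$ does not depend on $\tau$. Take $Z$ from Lemma 3.2(ii), normalized so that $H_0Z=I$. The two endpoints then form a chain, because $\hat H_\tau$ maps both of them to $I$.

For $\lambda\ne1$, there are $Z_y$ and $Z_u$ whose ranges contain $W_y$ and $W_u$, such that $[\,MZ_y\ \ -J_0Z_u\,]$ is square and nonsingular. At $-1$ we take them from (P). At a nonreal $\lambda$ we start from bases of $W_y$ and $W_u$, whose images are independent by compatibility, and append unit vectors, using the fact that $H_0$ is onto.

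Let $\kappa$ be the number of columns of $Z_u$, and let $\operatorname{col}(G_y,G_u)$ be the inverse of this square matrix. Then

$$
MZ_yG_y-J_0Z_uG_u=I,\qquad G_uJ_0Z_u=-I_\kappa .
$$

The matrix $Z=\operatorname{col}(Z_yG_y,Z_uG_u)$ satisfies (9) for all $\tau$. For a $\kappa\times\kappa$ matrix $T$, put

$$
\hat Z(T)=\operatorname{col}(I+J_0Z_uTG_u,\ Z_uTG_u).
$$

This map is affine, with $\hat Z(0)=\operatorname{col}(I,0)$ and $\hat Z(I)=\operatorname{diag}(M,I)Z$. Moreover,

$$
\det\big(\hat H_\tau\hat Z(T)\big)=\det\big(I+(1-\lambda^{-\tau})J_0Z_uTG_u\big)=\det\big(I_\kappa-(1-\lambda^{-\tau})T\big).\tag{15}
$$

If $\lambda$ is not real, take $T=aI$. Then (15) can vanish only at the points $a=1/(1-\lambda^{-\tau})$ with $\lambda^\tau\ne1$. These form a countable subset of the line $\operatorname{Re}a=\frac12$. Choose $\beta\in(0,\frac12)$ such that $\frac12+\jmath\beta$ is not among them, and let $a$ take the values

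$$
0,\qquad\jmath\beta,\qquad\tfrac12+\jmath\beta,\qquad1+\jmath\beta,\qquad1 .
$$

The four closed discs whose diameters join consecutive values meet that line only at $\frac12+\jmath\beta$. So we have a chain of length four.

If $\lambda=-1$, then $\kappa$ is even. Let $O(\phi)$ be block diagonal with $\kappa/2$ planar rotations through the angle $\phi$, and take $T=(I-O(\phi))/2$ for $0\le\phi\le\pi$. This real path runs from $0$ to $I$, and (15) equals $1$ along it. There are at most two distinct matrices $\hat H_\tau(-1)$, so one subdivision is a chain for all $\tau$.

Now fix $r$ and put $k=n+\dim v$. Let $\Gamma_\lambda$ be given by Lemma 3.2(ii) with $\Gamma_\lambda(\lambda)=Z$, taking $\Gamma_\lambda=Z$ if $\lambda\notin\sigma(S)$. Start from $\operatorname{col}(I,0)$ and apply Lemma 3.3, for $\{\hat H_\tau\}_{\tau\le r}$, at one point of each conjugate pair in $\Lambda_1$. Use the target $\operatorname{diag}(M,I)\Gamma_\lambda$ and the set $\Lambda=(\Lambda_1\cup\Lambda_2)\setminus\{\lambda,\bar\lambda\}$. When a point is treated, the current value there is still $\operatorname{col}(I,0)$, so the chains above apply.

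Let $\hat\Gamma$ be the result, and define $\Gamma$ by (11). Since $\rho(A)\le1$, the poles of $M^{-1}$ in $\Omega$ lie in $\Lambda_1$, and they have order at most $n$. Thus $\Gamma$ is admissible and agrees with $\Gamma_\lambda$ to order $\dim v$ at the treated points. This gives (8) at the eigenvalues of $S$ in $\Lambda_1$.

At $\lambda\in\Lambda_2$ we have $\Gamma\equiv_k\operatorname{col}(M^{-1},0)$. By (G) and (13), each element of $\mathcal W$ has the form $\operatorname{col}(y,0)$, and it equals $\Gamma(My)$. So (8) holds there too.

The chain lengths do not depend on $r$, so the degree of $\Gamma$ is bounded independently of $r$. Lemma 3.1 completes the proof. $\square$

**Remark 4.1.** For a single input, (P) forces $\kappa=0$. It then says that $-1\notin\sigma(A)$ and that no steady-state input is needed at $-1$. This is the obstruction found for scalar stabilization in [11].

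With several inputs the obstruction can disappear. Let $S_0$ be Schur, and consider

$$
x(t+1)=u(t-\tau)+w(t),\qquad w(t+1)=-w(t),\qquad e=y_m=x\in\mathbb R^n .
$$

At $-1$ we have $X=0$, $U=-I$, $W_y=0$ and $W_u=\mathbb C^n$. Assumption 4.1, (3), (G) and compatibility all hold. The range conditions and (14) can be met exactly when $\kappa=n$. So for even $n$ every bound $r$ can be tolerated, whereas for odd $n$ even $r=1$ cannot.

**Remark 4.2.** In Corollary 4.2 and Theorem 4.2 the design is constructive. The parameters $\varepsilon$ are reduced one at a time until finitely many Schur tests are passed. They depend on the delay sets and may be very small, and we claim no convergence rate that is uniform in $r$. When the spectral hypothesis of Theorem 4.1 fails, condition (a) is in general a reduction to a smaller problem and not an algebraic test.

## V. An Example

Consider the four followers of [4, Section V], whose graph is a tree rooted at the leader. They have

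$$
A_i=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad B_{i0}=\begin{bmatrix}-0.5\\0\end{bmatrix},\quad B_{i1}=\begin{bmatrix}1\\1\end{bmatrix},\quad C_i=\bar C_i=[\,1\ \ 0\,],
$$

with no input feedthrough and $y_{mi}=e_i$. The eigenvalues of $S_i$ are $e^{\pm\jmath}$ and $e^{\pm\jmath(i+1)}$. The design in [4] is for the known delays $(0,1)$. We let both delays of each follower be unknown, with $\mathcal D_i=\{0,\dots,r\}^2$.

Conditions 1 and 3 of Corollary 4.2 are immediate. The pair $(A_i,\bar C_i)$ is observable, and $B_d(1)=\operatorname{col}(0.5,1)$ for every $d$, so (3) holds. Furthermore,

$$
\det\Pi_d(z)=z^{1-d_1}-\tfrac12(z-1)z^{-d_0}.
$$

A zero on the unit circle requires $|z-1|=2$, that is, $z=-1$. This is not an eigenvalue of $S_i$, so condition 2 holds as well.

Hence, for every $r$, a single distributed LTI law achieves stability and regulation for all $(r+1)^8$ assignments of the delays.

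## VI. Conclusion

We have given necessary and sufficient conditions for cooperative output regulation of discrete-time linear agents over a static connected digraph, with constant input delays in known finite sets. Exosystem modes on the unit circle other than $-1$ impose only algebraic conditions. For one lag per follower and regulator equations with at most one solution, we have characterized the systems that tolerate every lag bound, and shown that bounded controller order suffices for them. The largest tolerable lag for exponentially unstable followers, and the best convergence rate for a given lag bound, are not determined here.

## Appendix: Exponentially Growing Modes

We use two classical facts about holomorphic maps into complex projective space.

**(F1)** (Zalcman's lemma [21], in the form given in [22].) Suppose that a sequence of holomorphic maps $f_r$ from a plane domain into $\mathbb P^p$ has no locally uniformly convergent subsequence. Then, along a subsequence, there are points $\mu_r$ converging to a point $\mu_*$ of the domain and numbers $\delta_r\to0^+$ such that $f_r(\mu_r+\delta_r\,\cdot)$ converges locally uniformly on $\mathbb C$ to a nonconstant holomorphic map.

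**(F2)** ([23].) A holomorphic map $\mathbb C\to\mathbb P^a$ that omits $2a+1$ hyperplanes in general position is constant.

**Lemma A.1.** *Let $p\ge1$ and $0<|\mu_0|<1$. For all sufficiently large $r$, there is no function $\chi(\mu,s)=\sum_{j=0}^pc_j(\mu)s^j$, with each $c_j$ holomorphic in $|\mu|<1$, such that*

$$
c_0(\mu_0)=0,\qquad\chi(\mu,\mu^\tau)\ne0\quad(|\mu|<1,\ \tau=0,\dots,r).
$$

*Proof:* Otherwise there is such a function $\chi_r$, with coefficients $c_{j,r}$, for every $r\ge2p$. The coefficients have no common zero, because $\chi_r(\mu,1)\ne0$. So $f_r=[c_{0,r}:\dots:c_{p,r}]$ is a holomorphic map into $\mathbb P^p$.

We first show that a subsequence converges locally uniformly on $0<|\mu|<1$. If not, (F1) gives a point $\mu_*$ with $0<|\mu_*|<1$ and a nonconstant limit $g:\mathbb C\to\mathbb P^p$. The numbers $\mu_*^\tau$ are distinct. By the Vandermonde determinant, the $2p+1$ hyperplanes

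$$
\sum_{j=0}^pc_j\mu_*^{j\tau}=0,\qquad\tau=0,\dots,2p,
$$

are in general position. By Hurwitz's theorem, $g$ either omits or lies in each of them. Suppose that it lies in exactly $b$ of them, so that $b\le p$. Then it maps into a copy of $\mathbb P^{p-b}$, where it omits $2p+1-b\ge2(p-b)+1$ hyperplanes in general position. So $g$ is constant, trivially if $b=p$ and by (F2) otherwise. This is a contradiction.

Let $f$ be the limit of the subsequence, and let $j$ be the first index for which the $j$th homogeneous coordinate of $f$ is not identically zero. Choose a circle $|\mu|=\varrho$, with $|\mu_0|<\varrho<1$, on which this coordinate has no zero. On that circle, the coefficients of $\chi_r(\mu,s)/c_{j,r}(\mu)$ converge uniformly to those of a polynomial $s^j+O(s^{j+1})$ with bounded coefficients. Choosing first $\tau$ large, and then $r>\tau$ large in the subsequence, we obtain

$$
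\left|\frac{\chi_r(\mu,\mu^{a})}{c_{j,r}(\mu)\,\mu^{ja}}-1\right|<\frac13\qquad(|\mu|=\varrho,\ a=\tau,\tau+1).
$$

If $j\ge1$, then $\chi_r(\mu,\mu^{\tau+1})/\chi_r(\mu,\mu^\tau)$ has winding number $j$ on the circle. This is impossible, since it is holomorphic and has no zero in the disc.

If $j=0$, then the holomorphic function $c_{0,r}(\mu)/\chi_r(\mu,\mu^\tau)$ is within $\frac12$ of $1$ on the circle. By the maximum principle, the same is true at $\mu_0$. But it vanishes at $\mu_0$, which is again a contradiction. $\square$
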